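# A Sharp Eckart–Young Theorem for 2D Maps and Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

For one matrix, a stationary low-rank approximation is optimal when no discarded singular value exceeds a retained one. We prove the corresponding theorem for the approximation $A_i\approx LM_iR^T$ of a set of matrices. A stationary point is globally optimal when three angles, computed from extreme singular values, sum to at most $\pi/2$. This bound is also the threshold of tractability. At any fixed margin below it, the optimum can be computed in polynomial time. Arbitrarily little above it, there is no polynomial-time approximation scheme unless P = NP. We obtain the same dichotomy for Tucker approximation of every order, and we prove a precise form of the global convergence observed by Ding and Ye.

## 1 Introduction

The Eckart–Young theorem [6] is the reason that the singular value decomposition (SVD) solves the low-rank approximation problem. It identifies the global optimum of a nonconvex problem by comparing singular values.

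For a set of 2D objects $A_1,\dots,A_n\in\mathbb R^{r\times c}$, such as images or weather maps, the corresponding problem [19] is

$$J^{\rm opt}=\min_{L\in\mathbb R^{r\times k},\ R\in\mathbb R^{c\times s},\ M_i}\ \sum_{i=1}^n\|A_i-LM_iR^T\|^2, \tag{1.1}$$

where $L,R$ have orthonormal columns. The 2DSVD of Ding and Ye [5] takes $L=U_k$ and $R=V_s$, the principal eigenvectors of

$$F=\sum_iA_iA_i^T,\qquad G=\sum_iA_i^TA_i. \tag{1.2}$$

We denote the decreasing eigenvalues of $F,G$ by $\lambda_j,\zeta_j$. The iterative updating algorithm (IUA) then alternately replaces $L$ and $R$ by the principal eigenvectors of

$$\widetilde F=\sum_iA_iRR^TA_i^T,\qquad \widetilde G=\sum_iA_i^TLL^TA_i. \tag{1.3}$$

Ding and Ye asked whether the point reached is the global optimum. Their Observation 8, supported by experiments, says that it is when the approximation is good. Luo, Huang and Ding [15] later found empirically that the eigenvalues near the cutoff predict whether different starts agree, and left the explanation open.

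Problem (1.1) is a partial Tucker approximation, and IUA is the corresponding higher-order orthogonal iteration [4]. The problem is NP-hard already for $k=s=1$ [11]. Truncating each of $d$ modes separately loses at most a factor $d$ [3], and this factor is tight [8]. Eldén and Savas [7] give local optimality conditions. Xu [18] proves convergence of the iteration to a stationary point under a nondegeneracy assumption. Zhang and Xia [20] and Luo *et al.* [14] bound the distance from the iterates to an underlying signal, which does not decide global optimality. Global results are known when the fit is exact [9] and, through the reach of the Segre manifold, for rank one with a small Frobenius residual [2].

In this paper we find the sharp spectral condition for global optimality and show that it is also a computational threshold. The condition has three features. (1) It can be checked from a few extreme singular values. (2) It does not restrict the dimensions, the ranks, the condition numbers, or the number of singular values near the cutoff. (3) It measures the residual in spectral norm, so the discarded energy may exceed the retained energy by any factor.

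## 2 Optimality properties of stationary points

For a set $X=\{X_i\}$, write $\|X\|^2=\sum_i\|X_i\|^2$ for the squared Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The spectral norm is $\|\cdot\|_2$, and $\sigma_j$ is the $j$-th largest singular value. Put

$$X_{(1)}=(X_1,\dots,X_n),\qquad X_{(2)}=(X_1^T,\dots,X_n^T).$$

The *rank* of $X$ is the pair of ranks of these matrices. Thus (1.1) asks for the nearest set of rank at most $(k,s)$. With $P=LL^T$ and $Q=RR^T$, it is equivalent to maximizing $\|PAQ\|^2$.

**Definition.** Complete $L,R$ to orthogonal matrices $(L,L_\perp)$, $(R,R_\perp)$. In these bases write

$$A_i=\begin{pmatrix}M_i&B_i\\ C_i&D_i\end{pmatrix},\qquad \tilde A_i=\begin{pmatrix}M_i&0\\0&0\end{pmatrix},\qquad E=A-\tilde A. \tag{2.4}$$

The pair $(L,R)$ is *stationary* if $\sum_iM_iC_i^T=0$ and $\sum_iM_i^TB_i=0$. Every optimum and every fixed point of IUA is stationary. We consider pairs for which $\alpha=\sigma_k(M_{(1)})$ and $\beta=\sigma_s(M_{(2)})$ are positive. Their *ratios* are

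$$a=\frac{\|C_{(1)}\|_2}{\alpha},\qquad b=\frac{\|B_{(2)}\|_2}{\beta},\qquad t=\max\Big(\frac{\|D_{(1)}\|_2}{\alpha},\frac{\|D_{(2)}\|_2}{\beta}\Big). \tag{2.5}$$

Define

$$\theta=\theta(a,b,t)=\lambda_{\max}\begin{pmatrix}0&a&b\\a&0&t\\b&t&0\end{pmatrix}. \tag{2.6}$$

At a fixed point of IUA, $a^2=\tilde\lambda_{k+1}/\tilde\lambda_k$ and $b^2=\tilde\zeta_{s+1}/\tilde\zeta_s$, where $\tilde\lambda_j,\tilde\zeta_j$ are the eigenvalues of $\widetilde F,\widetilde G$.

By the characteristic equation, $\theta\le1$ if and only if $a^2+b^2+t^2+2abt\le1$. This forces $a,b,t\le1$ and rearranges to $t\le\sqrt{(1-a^2)(1-b^2)}-ab$. Hence

$$\theta\le1\iff \arcsin a+\arcsin b+\arcsin t\le\pi/2. \tag{2.7}$$

Our results are as follows.

(S1) A stationary pair with $\theta\le1$ is globally optimal. This is sharp for every triple $(a,b,t)$.

(S2) For objects of order $d$, the sharp bound on the ratio of residual to retained singular values is $\sqrt{3d+1}/(2d)$.

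(S3) At any fixed margin below either threshold, the optimum is computable in polynomial time.

(S4) Arbitrarily little above either threshold, approximation within some constant factor is NP-hard.

(S5) For small $\theta$, 2DSVD is optimal within a factor $1+O(\theta^2)$. Under an explicit condition on the data, IUA converges from 2DSVD to the global optimum.

We prove (S1)–(S4) in §§3–6 and (S5) in §§7–8.

## 3 $A_i=LM_iR^T$ Decomposition

**Theorem 1.** Let $(L,R)$ be stationary. Every $N$ of rank at most $(k,s)$ satisfies

$$(1-\theta)\|N-\tilde A\|^2\le\|A-N\|^2-\|A-\tilde A\|^2\le(1+\theta)\|N-\tilde A\|^2. \tag{3.8}$$

Thus $\tilde A$ is a global optimum if $\theta\le1$, and the only one if $\theta<1$. Conversely, every nonnegative triple with $\theta>1$ occurs at a stationary pair that is not even locally optimal.

**Remark.** For $n=1$, stationarity gives $B=C=0$, so $\theta=\|D\|_2/\sigma_k(M)$. The condition $\theta\le1$ is then exactly that of Eckart and Young.

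The proof splits the squared distance into two weighted distances. We minimize one under the row rank constraint alone and the other under the column rank constraint alone. This uses the classical fact that scaling rows and columns preserves rank (see, e.g., [16]).

**Proposition 2.** Let $T=\binom{T_1}{T_2}$, where $T_1$ has $k$ rows, and let $\tau\ge1$. Suppose that $T_1T_2^T=0$ and $\|T_2\|_2^2\le\tau\,\sigma_k(T_1)^2$. Every $Z=\binom{Z_1}{Z_2}$ of rank at most $k$ satisfies

$$\|Z_1-T_1\|^2+\tau\|Z_2\|^2-2\langle T_2,Z_2\rangle\ge0. \tag{3.9}$$

**Proof.** The $k$ largest singular values of $\binom{T_1}{T_2/\sqrt\tau}$ are those of $T_1$. By the Eckart–Young theorem, the squared distance from this matrix to $\binom{Z_1}{\sqrt\tau Z_2}$ is at least $\|T_2\|^2/\tau$. Expanding gives (3.9). ■

**Proof of Theorem 1.** Since $\langle E,\tilde A\rangle=0$, Eq.(3.8) says that $2|\langle E,N\rangle|\le\theta\|N-\tilde A\|^2$.

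First suppose that the ratios are bounded by a positive triple $(a,b,t)$ with $\theta(a,b,t)=1$. The matrix in (2.6) has a positive eigenvector:

$$x_0=ax_1+bx_2,\qquad x_1=ax_0+tx_2,\qquad x_2=bx_0+tx_1.$$

Set $w_1=ax_1/x_0$, $w_2=bx_2/x_0$, $\rho_1=tx_2/x_1$ and $\rho_2=tx_1/x_2$. These numbers lie in $(0,1)$, and

$$w_1+w_2=1,\quad a^2=w_1(1-\rho_1),\quad b^2=w_2(1-\rho_2),\quad t^2=\rho_1\rho_2. \tag{3.10}$$

Let $M',B',C',D'$ be the blocks of $N$ in the bases of (2.4). Take

$$T=\begin{pmatrix}M_{(1)}&0\\ C_{(1)}/w_1&D_{(1)}/\sqrt{\rho_2}\end{pmatrix},\quad Z=\begin{pmatrix}M'_{(1)}&\sqrt{\rho_2}\,B'_{(1)}\\ C'_{(1)}&\sqrt{\rho_2}\,D'_{(1)}\end{pmatrix},\quad \tau=\frac{1-w_2\rho_1}{w_1}.$$

Then $\tau\ge1$ and $Z$ has rank at most $k$. Stationarity gives $T_1T_2^T=0$. By (3.10),

$$\|T_2\|_2^2\le\Big(\frac{a^2}{w_1^2}+\frac{t^2}{\rho_2}\Big)\alpha^2=\Big(\frac{1-\rho_1}{w_1}+\rho_1\Big)\alpha^2=\tau\alpha^2.$$

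Proposition 2, multiplied by $w_1$, gives

$$2\langle C,C'\rangle+2w_1\langle D,D'\rangle\le w_1\|M'-M\|^2+w_1\rho_2\|B'\|^2+(1-w_2\rho_1)\big(\|C'\|^2+\rho_2\|D'\|^2\big).$$

The transposed argument gives

$$2\langle B,B'\rangle+2w_2\langle D,D'\rangle\le w_2\|M'-M\|^2+w_2\rho_1\|C'\|^2+(1-w_1\rho_2)\big(\|B'\|^2+\rho_1\|D'\|^2\big).$$

Their sum is

$$2\langle E,N\rangle\le\|N-\tilde A\|^2-(1-\rho_1)(1-\rho_2)\|D'\|^2. \tag{3.11}$$

For general ratios, let $\theta'=\theta(a+\delta,b+\delta,t+\delta)$ with $\delta>0$. Apply (3.11) to the data $\tilde A\pm E/\theta'$ and the triple $(a+\delta,b+\delta,t+\delta)/\theta'$. Letting $\delta\to0$ proves (3.8).

For the converse, take $k=s=1$, $L=R=(1,0)^T$, and

$$A_1=\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad A_2=\begin{pmatrix}0&b\\a&0\end{pmatrix}. \tag{3.12}$$

This pair is stationary with ratios $(a,b,t)$. Let $(x_0,x_1,x_2)$ be a unit eigenvector for $\theta$. Put $N_1=(1,\epsilon x_1)^T(1,\epsilon x_2)$ and $N_2=\epsilon x_0N_1$. Then

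$$\|A-N\|^2-\|A-\tilde A\|^2=(1-\theta)\epsilon^2+O(\epsilon^4),$$

which is negative for small $\epsilon\ne0$ when $\theta>1$. ■

## 4 $A_i=(L_1\otimes\cdots\otimes L_d)M_i$ Decomposition

Now let $A_i\in\mathbb R^{r_1\times\cdots\times r_d}$. The case $n=1$ is ordinary Tucker approximation. Let $X_{(j)}$ be the matrix whose columns are the mode-$j$ fibers of all the $X_i$. We seek the nearest $N$ with $\operatorname{rank}N_{(j)}\le k_j$ for every $j$.

Let $P_j=L_jL_j^T$ be orthogonal projectors of ranks $k_j$. For $S\subseteq\{1,\dots,d\}$, obtain $X^S$ by applying $I-P_j$ in the modes $j\in S$ and $P_j$ in the other modes. Put $\tilde A=A^\emptyset$ and $E=A-\tilde A$. Stationarity means that $\tilde A_{(j)}(A^{\{j\}}_{(j)})^T=0$ for every $j$. Assuming that the denominators are positive, define

$$\Theta=\frac{2d}{\sqrt{3d+1}}\ \max_j\frac{\|(I-P_j)A_{(j)}\|_2}{\sigma_{k_j}(\tilde A_{(j)})}. \tag{4.13}$$

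**Theorem 3.** At a stationary point, Eq.(3.8) holds for every feasible $N$, with $\Theta$ in place of $\theta$. In particular, $\tilde A$ is a global optimum if $\Theta\le1$, and the only one if $\Theta<1$.

**Remark.** The constant in (4.13) is best possible for every $d\ge2$, by the example in §6.2.

**Proof.** By scaling $E$ as before, it suffices to prove $2\langle E,N\rangle\le\|N-\tilde A\|^2$ when $\Theta\le1$.

Fix $j$ and use bases adapted to the projectors. The columns of a mode-$j$ unfolding fall into blocks indexed by the sets $S\not\ni j$. Let $T_1$ be the first $k_j$ rows of $\tilde A_{(j)}$, and let $T_2$ be $d$ times the last $r_j-k_j$ rows of $A_{(j)}$. Obtain $Z$ from $N_{(j)}$ by dividing column block $S$ by $|S|+1$.

Proposition 2 applies with $\tau=(3d+1)/4$. After division by $d$, it reads

$$2\sum_{S\ni j}\frac{\langle A^S,N^S\rangle}{|S|}\le\frac1d\Big(\|N^\emptyset-\tilde A\|^2+\sum_{\emptyset\ne S\not\ni j}\frac{\|N^S\|^2}{(|S|+1)^2}+\tau\sum_{S\ni j}\frac{\|N^S\|^2}{|S|^2}\Big).$$

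Sum over $j$. The left side becomes $2\langle E,N\rangle$, and $\|N^\emptyset-\tilde A\|^2$ gets coefficient 1. For $|S|=m\ge1$, the coefficient of $\|N^S\|^2$ is

$$\frac1d\Big(\frac{d-m}{(m+1)^2}+\frac\tau m\Big)\le\frac1d\Big(\frac{d-1}4+\frac{3d+1}4\Big)=1.\qquad■$$

## 5 Computing the optimum below the threshold

Theorems 1 and 3 recognize an optimum once it has been found. Other local optima may still exist, so finding it is a separate problem.

**Theorem 4.** Fix $0\le\theta_0<1$ and the order $d$. There is a deterministic algorithm that takes rational data, ranks and $\epsilon\in(0,1)$, and runs in time polynomial in the input length and $\log(1/\epsilon)$. If the data have a stationary point with $\theta\le\theta_0$ or $\Theta\le\theta_0$, it returns an array within distance $\epsilon$ of the optimal $\tilde A$.

The algorithm is not given the stationary point. It solves a fixed level of the semidefinite hierarchy of Lasserre and Parrilo [12, 13]. We show that a level independent of the dimensions and ranks is exact.

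Treat each projector $P$ as a symmetric matrix of indeterminates, with relations $P^2=P$ and $\operatorname{Tr}P=k$, where $k$ is its prescribed rank. Write $\equiv$ for equality modulo these relations. Call a scalar or matrix polynomial *SOS* if it is equivalent to a sum of terms $WW^T$, with $W$ polynomial. Degree bounds include the multiples of the relations that are used.

**Proposition 5.** In Proposition 2, suppose that $\|T_2\|_2^2\le\vartheta\tau\,\sigma_k(T_1)^2$ with $0\le\vartheta<1$. If $Z$ is a polynomial matrix with $PZ\equiv Z$, the left side of (3.9) is SOS. The degree is bounded in terms of $\deg Z$, $\vartheta$ and an upper bound on $\tau$.

**Proof.** By the Markov–Lukács theorem [17, §1.21], a polynomial $q\ge0$ on $[0,1]$ is a sum of terms $xp(x)^2$ and $(1-x)p(x)^2$, of degree at most $\deg q+1$. Hence $q(X)$ is SOS whenever $X$ and $I-X$ are SOS.

Let $\Pi=\operatorname{diag}(I_k,0)$, and let subscripts denote the corresponding blocks. The rule applies to

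$$K=P(I-\Pi)P\qquad\text{and}\qquad K'=I_k-P_{11}.$$

Indeed, $K$ has the form $WW^T$ and $I-K\equiv(I-P)^2+P\Pi P$. Also, $K'$ and $I_k-K'$ are equivalent to blocks of $(I-P)^2$ and $P^2$.

Choose an integer $m\ge1$ with $(\tau-1)(1-1/\tau)^{2m}\le1-\vartheta$. Define polynomials in $x$ by

$$g=1+(\tau-1)x,\quad e=(1-g/\tau)^m,\quad u=(1-e)/g,\quad h=u(1+e)+e^2.$$

Then $gh=1+(g-1)e^2$, so $h\ge1/\tau$ on $[0,1]$. Therefore

$$\ell:=1-(1-x+\vartheta\tau x)h=x\big[(1-\vartheta)\tau h-(\tau-1)e^2\big]\ge0$$

on $[0,1]$. Consequently $q:=1-(1-x)h\ge0$ there too.

Put $Y=PT$ and $V=Z-u(K)Y$. Direct expansion, using $gu=1-e$, gives

$$\langle Z,g(K)Z\rangle-2\langle Y,Z\rangle+\langle Y,h(K)Y\rangle=(\tau-1)\langle V,KV\rangle+\|V-e(K)Y\|^2. \tag{5.14}$$

The right side is SOS. Let $H=Ph(K)P$. Since $PZ\equiv Z$, the left side of (3.9) is equivalent to (5.14) plus $\|T_1\|^2-\langle TT^T,H\rangle$.

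The matrix $TT^T$ is block diagonal. Moreover,

$$\operatorname{Tr}P\ell(K)P\equiv k-\operatorname{Tr}H_{11}-\vartheta\tau\operatorname{Tr}H_{22}.$$

With $\sigma=\sigma_k(T_1)$, the remaining term is therefore equivalent to

$$\langle T_1T_1^T-\sigma^2I,\ I-H_{11}\rangle+\langle\vartheta\tau\sigma^2I-T_2T_2^T,\ H_{22}\rangle+\sigma^2\operatorname{Tr}P\ell(K)P. \tag{5.15}$$

Both constant matrices here are positive semidefinite, and $H$ and $P\ell(K)P$ are SOS. Finally, $(P(I-K)^jP)_{11}\equiv P_{11}^{\,j+1}$ for all $j\ge0$. Expanding $h$ in powers of $1-x$ gives $I-H_{11}\equiv q(K')$, which is SOS. Thus every term of (5.15) is SOS. ■

**Proof of Theorem 4.** Let $N=PAQ$, or $N=(P_1\otimes\cdots\otimes P_d)A$, with indeterminate projectors. Put

$$\delta=\frac{1-\theta_0}4,\qquad \vartheta=\Big(\frac{1-2\delta}{1-\delta}\Big)^2.$$

Repeat the proof of Theorem 1 or 3 for the residual $E/(1-\delta)$, using Proposition 5 in place of Proposition 2. The changes of basis preserve degrees and relations.

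For Theorem 1, use the triple $(a+\delta,b+\delta,t+\delta)/\theta'$, where $\theta'\le\theta_0+2\delta=1-2\delta$. This supplies the margin $\vartheta$. The entries of this triple are at least $\delta$, so (3.10) gives $w_1,w_2\ge\delta^2$ and $\tau\le\delta^{-2}$. For Theorem 3, the margin is immediate and $\tau$ is fixed. In both cases,

$$\|A-N\|^2-J^{\rm opt}-\delta\|N-\tilde A\|^2\quad\text{is SOS}, \tag{5.16}$$

with degree at most some $2\nu$ depending only on $\theta_0$ and $d$.

The squares are built from $A$, constant projectors, square roots of the constant matrices in (5.15), and finitely many scalar polynomials. These have bounded degrees and bounded coefficients, since each Markov–Lukács term is bounded on $[0,1]$. Hence the coefficients of the squared polynomials have total squared norm polynomial in the dimensions and $\|A\|$.

For a small rational $\xi>0$, minimize $\Lambda(\|A-N\|^2)$ over linear functionals $\Lambda$ on polynomials of degree at most $2\nu$, subject to:

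- $\Lambda(1)=1$, and $\Lambda$ vanishes on multiples of the relations within this degree;
- $|\Lambda(p)|\le2$ for every monomial $p$;
- the matrix $(\Lambda(pp'))$, indexed by monomials of degree at most $\nu$, is $\succeq-\xi I$.

This is a bounded semidefinite program of polynomial size. Within the affine space of its equations, it contains a ball of radius $\xi/\mathrm{poly}$ around evaluation at coordinate projectors. The ellipsoid method [10] thus finds a feasible $\xi$-optimal $\Lambda$ in time polynomial in the input length and $\log(1/\xi)$.

Evaluation at the optimal projectors is feasible, so $\Lambda(\|A-N\|^2)\le J^{\rm opt}+\xi$. Applying $\Lambda$ to (5.16) gives $\Lambda(\|N-\tilde A\|^2)\le\xi\cdot\mathrm{poly}$. Hence

$$\|\Lambda N-\tilde A\|^2=\Lambda(\|N-\tilde A\|^2)-\Lambda(\|N-\Lambda N\|^2)\le\xi\cdot\mathrm{poly}.$$

Choose $\xi=\epsilon^2/\mathrm{poly}$ and return $\Lambda N$. ■

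## 6 Hardness above the threshold

**Theorem 6.** Let $(a_0,b_0,t_0)$ be any positive triple with $\theta=1$, and let $\epsilon>0$. There is $c_0>0$ such that approximating $J^{\rm opt}$ within a factor $1+c_0$ is NP-hard, even under both of these promises:

(A) Some optimal pair has ratios within $\epsilon$ of $(a_0,b_0,t_0)$.

(B) $J^{\rm opt}\le\epsilon\|A\|^2$.

For each $d\ge2$, the same holds with (A) replaced by the promise that $\Theta\le1+\epsilon$ at some optimum.

Just beyond the threshold, the optimum of (3.12) splits into two optima. We use these as the two sides of a cut.

### 6.1 A set with two optima

Take (3.12) with rational $(a,b,t)$ close to $(a_0,b_0,t_0)$ and $\theta>1$. Since $a_0b_0t_0>0$, we may assume $a^2+b^2+t^2<1$. Put

$$f(X,Y)=\sum_i\operatorname{Tr}(XA_iYA_i^T).$$

Maximizing $\sqrt f$ over rank-one projectors amounts to maximizing the top singular value of $A_\omega=\cos\omega\,A_1+\sin\omega\,A_2$. With $z=\sin^2\omega$, this singular value is

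$$\tfrac12\sqrt{(1+t)^2(1-z)+(a-b)^2z}+\tfrac12\sqrt{(1-t)^2(1-z)+(a+b)^2z}.$$

It is strictly concave in $z$. At $z=0$ it has value 1 and derivative

$$\frac{a^2+b^2+t^2+2abt-1}{2(1-t^2)}.$$

So it has a unique maximizer $z_*>0$, which tends to 0 as the triple tends to $(a_0,b_0,t_0)$.

For small $\omega$, the top singular value of $A_\omega$ is simple. The off-diagonal entries of $A_\omega A_\omega^T$ and $A_\omega^TA_\omega$ both have the sign of $\omega$. This proves the following property.

(P1) Over rank-one projectors, $f$ has a maximum $\gamma>1$, attained at exactly two points. There the off-diagonal entries of $(X,Y)$ are $\pm(h_1,h_2)$, with $h_1h_2>0$. As the parameters tend to the threshold, all these projectors tend to $\operatorname{diag}(1,0)$.

Choose $\mu_1>a^2$ and $\mu_2>b^2$ with $a^2+b^2+t^2<\mu_1+\mu_2<1$. Put

$$g(X,Y)=f(X,Y)-\mu_1(\operatorname{Tr}X-1)-\mu_2(\operatorname{Tr}Y-1).$$

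(P2) On projectors that do not all have rank one, $g<\gamma$.

Indeed, if one projector is zero then $g\le\mu_1+\mu_2<1$. For ranks $(2,1)$, $(1,2)$ and $(2,2)$, the respective upper bounds are

$$1+a^2-\mu_1,\qquad 1+b^2-\mu_2,\qquad 1+a^2+b^2+t^2-\mu_1-\mu_2.$$

Each is less than 1.

### 6.2 The set for order $d$

Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. Let $e_S$ be the tensor product with $e_1$ in the modes of $S$ and $e_0$ elsewhere. Take

$$A_1=e_\emptyset+\frac1{2d}\sum_{|S|=2}e_S,\qquad A_2=b\sum_{|S|=1}e_S. \tag{6.17}$$

The point $P_j=e_0e_0^T$ is stationary. In each mode, the squared ratio in (4.13) is $p=b^2+(d-1)/(4d^2)$. Thus $\Theta=1$ at $b_0=\sqrt{(d+1)/(2d^2)}$.

Let $f=\sum_i\langle A_i,(X_1\otimes\cdots\otimes X_d)A_i\rangle$. For the projectors onto the vectors $(1,x_j)$,

$$f=\frac{(1+y_2/(2d))^2+b^2y_1^2}{\prod_j(1+x_j^2)},\qquad y_1=\sum_jx_j,\quad y_2=\sum_{j<l}x_jx_l.$$

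Cauchy–Schwarz gives $y_2/d+b_0^2y_1^2\le\sum_jx_j^2$, with equality only if all $x_j$ agree. It also gives $y_2^2/(4d^2)\le\frac18\sum_{j<l}x_j^2x_l^2$. If some $X_j=e_1e_1^T$, then $f\le p<1$. So $x=0$ is the unique maximizer for $b=b_0$.

Take rational $b$ slightly above $b_0$. By compactness, every maximizer is near $x=0$. It also maximizes

$$\frac{\cos\omega\,(1+y_2/(2d))+b\sin\omega\;y_1}{\prod_j\sqrt{1+x_j^2}}$$

for some small $\omega$. At $\omega=0$, the point $x=0$ is critical, with negative definite Hessian $-I+(\mathbf 1\mathbf 1^T-I)/(2d)$. By the implicit function theorem, the nearby critical point is unique. By symmetry, all its coordinates are equal.

With $z=x_1^2$, we are left to maximize

$$f=\frac{1+(d+d^2(b^2-b_0^2))z+(d-1)^2z^2/16}{(1+z)^d}.$$

Its logarithm has positive derivative at $z=0$. At $(z,b)=(0,b_0)$ the second derivative of the logarithm is $(d-1)^2/8-d(d-1)<0$. Hence there is exactly one maximizing $z$, and it is positive. This proves (P1), with $(X,Y)=(X_1,X_2)$, and the sharpness of Theorem 3.

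For (P2), choose $\mu\in(p,1/d)$ and put $g=f-\mu\sum_j(\operatorname{Tr}X_j-1)$. A zero projector gives $g\le d\mu<1$. Otherwise, replacing an identity projector by $e_0e_0^T$ lowers $f$ by at most $p$, and so strictly increases $g$.

### 6.3 Proof of Theorem 6

Max-Cut on 3-regular graphs is NP-hard to approximate within some constant factor [1]. Take such a graph with $m$ vertices and orient its edges arbitrarily.

We first treat matrices. Use matrices of size $2m\times2m$, with one $2\times2$ block for each pair of vertices, and set $k=s=m$. The data consist of the following matrices.

- For each vertex $u$, two matrices carry the set of §6.1 in block $(u,u)$.
- For each edge $uv$, two matrices carry $\eta z_+z_-^T$ and $\eta z_-z_+^T$ in block $(u,v)$.

Here $z_\pm=(1,\pm1)^T$, and $\eta>0$ is a small rational constant. All other entries are zero.

Let $X_u,Y_u$ be the diagonal blocks of rank-$m$ projectors $P,Q$. The trace terms in $g$ sum to zero, so

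$$\|PAQ\|^2=\sum_ug(X_u,Y_u)+\eta^2\sum_{uv}\kappa(X_u,Y_v), \tag{6.18}$$

where $\kappa(X,Y)=\sum_\pm(z_\pm^TXz_\pm)(z_\mp^TYz_\mp)$.

Maximize the right side over all $0\preceq X_u,Y_u\preceq I$, without trace constraints. It is affine in each variable, so some maximizer consists of projectors. Since $0\le\kappa\le8$, changing the pair at one vertex changes the edge terms by at most $24\eta^2$. Hence $g(X_u,Y_u)\ge\gamma-24\eta^2$ at every vertex.

By (P1), (P2) and compactness, for small $\eta$ every pair has rank $(1,1)$ and is within $o(1)$ of one of the two optima. Here $o(1)$ tends to zero with $\eta$, uniformly in the graph. Consequently $P=\bigoplus X_u$ and $Q=\bigoplus Y_u$ have rank $m$ and solve the original problem.

At exact optima with signs $\chi_u$, the edge term is $\kappa=2-8h_1h_2\chi_u\chi_v$. Rounding the maximizer to signs gives an upper bound for (6.18), and inserting a maximum cut gives a lower bound. Together they give

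$$\|A\|^2-J^{\rm opt}=m\gamma+\eta^2\Big[\tfrac{3m}2(2-8h_1h_2)+16h_1h_2\,\mathrm{MaxCut}+o(1)m\Big]. \tag{6.19}$$

Since $J^{\rm opt}=O(m)$, a $(1+c_0)$-approximation determines MaxCut within $(O(c_0/\eta^2)+o(1))m$. The maximum cut is at least $3m/4$. Choosing first $\eta$ and then $c_0$ small proves hardness.

At the optimum just found, the Gram matrices that define (2.5) are block diagonal. Each block involves one vertex and at most three edges. Let first $\eta\to0$ and then $(a,b,t)\to(a_0,b_0,t_0)$. By (P1), the blocks tend uniformly to those of (3.12) at the threshold. This gives (A).

For (B), add a new row, a new column, and a matrix whose only nonzero entry is a large integer $W=O(m/\epsilon)$ at their intersection. Increase both ranks by one. Eq.(6.18) gains the term $W^2xy-\mu_1(x-1)-\mu_2(y-1)$ with $x,y\in[0,1]$. This is maximized at $x=y=1$. So $J^{\rm opt}$ and the ratios are unchanged, while $\|A\|^2$ grows by $W^2$.

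For order $d$, use (6.17) at the vertices. Tensor each edge matrix with $d-2$ copies of $e_0$ in block $u$. At exact optima this multiplies $\kappa$ by a positive constant independent of the signs. Every other step is the same. ■

## 7 Error analysis of 2DSVD

**Theorem 7.** If a stationary pair has $\theta<1$, then

$$J(\mathrm{2DSVD})\le\Big(1+\frac{(1+\theta)\,t^2}{(1-\theta^2)^2}\Big)J^{\rm opt}. \tag{7.20}$$

**Proof.** In the bases of (2.4), $F_{11}\succeq\alpha^2I$, and stationarity gives $F_{21}=D_{(1)}B_{(1)}^T$. Each row of the matrix in (2.6) has norm at most $\theta$. By interlacing,

$$\lambda_{k+1}\le\|F_{22}\|_2\le(a^2+t^2)\alpha^2\le\theta^2\alpha^2.$$

Let $\bar U$ contain the last $r-k$ eigenvectors of $F$, with eigenvalue matrix $\bar\Lambda$. Put $Z=\bar U^TLF_{11}^{1/2}$. From $FL=LF_{11}+L_\perp F_{21}$ we obtain

$$Z=\bar\Lambda ZF_{11}^{-1}-\bar U^TL_\perp F_{21}F_{11}^{-1/2}.$$

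Thus $\|Z\|\le\theta^2\|Z\|+t\|B\|$. Since $M_{(1)}M_{(1)}^T\preceq F_{11}$,

$$\|(I-U_kU_k^T)\tilde A\|\le\|Z\|\le\frac{t\|B\|}{1-\theta^2}.$$

The same bound holds for the columns, with $C$ in place of $B$. So $N=U_kU_k^T\tilde AV_sV_s^T$ satisfies

$$\|N-\tilde A\|^2\le\frac{t^2(\|B\|^2+\|C\|^2)}{(1-\theta^2)^2}\le\frac{t^2J^{\rm opt}}{(1-\theta^2)^2}.$$

Finally, $J(\mathrm{2DSVD})\le\|A-N\|^2$, and the upper bound in (3.8) applies. ■

## 8 Convergence of the iterative updating algorithm

Observation 8 of [5] needs two qualifications. First, the start matters. For $A_1=\operatorname{diag}(1,0)$, $A_2=\operatorname{diag}(0,\epsilon)$ and $k=s=1$, IUA never leaves $L=R=(0,1)^T$. Second, by Theorem 6(B), a small relative error does not make the problem tractable. We therefore compare the error with the smallest retained singular values.

**Theorem 8.** Let $A=S+W$, where $S$ has rank exactly $(k,s)$. Suppose that for some $0<\epsilon<1/6$,

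$$\|W_{(1)}\|_2\le\epsilon\,\sigma_k(S_{(1)}),\qquad\|W_{(2)}\|_2\le\epsilon\,\sigma_s(S_{(2)}). \tag{8.21}$$

Then the optimum is unique and has $\theta\le5\epsilon$. From $L^{(0)}=U_k$, IUA converges to it. The sine of the largest angle to the optimal subspace is multiplied by at most $6\epsilon$ at each half step.

**Remark.** One can test (8.21) by taking $S$ to be the 2DSVD approximation. In particular, $J(\mathrm{2DSVD})<\min(\lambda_k,\zeta_s)/49$ suffices. The first part of the proof is a perturbation estimate of the kind used in [14, 20].

**Proof.** We analyze the update of $L$, scaling so that $\sigma_k(S_{(1)})=1$. The update of $R$ is symmetric. Let $P_0,Q_0$ be the projectors of $S$, and write $X[Q]=(X_1Q,\dots,X_nQ)$. The update sends $Q$ to the principal rank-$k$ left projector $P$ of $A[Q]$.

Suppose that $Q=I$ or $\|Q-Q_0\|_2\le5\epsilon/4$. Then $Q_0QQ_0\succeq0.978^2Q_0$, so $\|x^TS[Q]\|\ge0.978\|x^TS_{(1)}\|$ for every $x$. It follows that

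$$\sigma_k(A[Q])\ge0.81,\qquad\sigma_{k+1}(A[Q])\le\epsilon, \tag{8.22}$$

$$\|x^TA_{(1)}\|\le1.023\,\|x^TA[Q]\|+2.023\,\epsilon\|x\|. \tag{8.23}$$

Since $\|(I-P_0)A[Q]\|_2\le\epsilon$, we get $\|P-P_0\|_2\le\epsilon/0.81\le5\epsilon/4$. Thus the updates map the two balls of radius $5\epsilon/4$ into each other. Taking $Q=I$ shows that $U_kU_k^T$ lies in the ball around $P_0$.

Let $Q,Q'$ lie in the ball around $Q_0$, with images $P,P'$. Put $H=A[Q]A[Q]^T$ and define $H'$ similarly. Let $H^+$ be the pseudoinverse of $PHP$. Eqs.(8.22, 8.23) give

$$\|(I-P')A_{(1)}\|_2\le3.05\,\epsilon,\qquad\|H^+A_{(1)}\|_2\le\frac{1.023}{0.81}+\frac{2.023\,\epsilon}{0.81^2}\le1.78.$$

The matrix $Z=(I-P')P=(I-P')HH^+$ satisfies

$$Z=(I-P')H'\,ZH^++(I-P')A_{(1)}\big(I_n\otimes(Q-Q')\big)A_{(1)}^TH^+.$$

Therefore

$$\|P-P'\|_2=\|Z\|_2\le\frac{3.05\cdot1.78\,\epsilon}{1-\epsilon^2/0.81^2}\,\|Q-Q'\|_2\le6\epsilon\,\|Q-Q'\|_2.$$

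By the contraction principle, IUA converges to a fixed point at the stated rate. At this point $a,b\le\epsilon/0.81$ and $t\le3.05\,\epsilon/0.81$. The row sums in (2.6) give $\theta\le5\epsilon<1$. By Theorem 1, the fixed point is the unique global optimum. ■

## 9 Summary

We have extended the Eckart–Young criterion to sets of 2D maps and to tensors of every order. For 2D maps the criterion is $\arcsin a+\arcsin b+\arcsin t\le\pi/2$. For order $d$ it is a bound of $\sqrt{3d+1}/(2d)$ on a ratio of singular values. In both cases, the boundary at which these quantities cease to guarantee optimality also separates polynomial-time solution from hardness of approximation. The criterion further yields a near-optimality bound for 2DSVD and a precise form of Ding and Ye's observation.

The semidefinite algorithm is polynomial but of high degree, and we do not know whether IUA itself succeeds throughout $\theta<1$. The criterion also requires substantial eigenvalue gaps, so we do not claim that it covers the image experiments of [5]. Theorem 6 shows that any guarantee of tractability beyond the threshold must use more about the data than these ratios.
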